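# The Levenberg–Marquardt method avoids degenerate saddles of holomorphic least-squares problems for almost all data and starting points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We fit a holomorphic model to complex data by the Levenberg–Marquardt (LM) method with unit steps and an analytic parameter rule above a standard threshold, or by gradient descent with a small constant step. For every nonconstant model, almost all data and almost every starting point, we prove that iterates which remain in a compact subset of the domain converge linearly to a local minimizer. Around the limit, the Jacobian has constant rank and the gradient provides an error bound. Nothing is assumed about the size of the residue, the rank of the Jacobian or the isolation of stationary points, and saddles need not be strict. The proof rests on a new avoidance theorem for a class of saddles with positive semidefinite Hessian. Examples show that the convergence theorem fails for real parameters and for exceptional complex data.

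**Keywords.** Levenberg–Marquardt method; Nonlinear least squares; Nonzero residue; Error bound; Degenerate saddle; Holomorphic model

## 1 Introduction

This work asks where the Levenberg–Marquardt (LM) method converges, and how fast, when a nonlinear least-squares problem has nonzero residue, non-isolated stationary points and a Jacobian of varying rank. We treat models that depend holomorphically on complex parameters.

Such models include complex matrix and tensor factorizations, sums of exponentials, and networks with holomorphic activations; see [1] for algorithms and applications. They often have saddles that the Hessian does not detect. If the model is homogeneous of degree at least three, for instance, the origin is a stationary point with zero Hessian, and no perturbation of the data removes it.

For zero residue, fast local convergence of LM under an error bound goes back to [2, 3]. Behling, Gonçalves and Santos [4] treated nonzero residue. They assumed an error bound on the gradient, a small combined measure of residue and nonlinearity, and a starting point near the stationary set. They found that the case of diminishing rank needs a separate analysis, and they left globalization open. Related local results, also under error bounds, are given in [5, 6].

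Without an error bound, bounded descent sequences of analytic functions still converge [7], but possibly slowly and possibly to a saddle. Almost every starting point avoids *strict* saddles, those with a negative Hessian eigenvalue [8]. For degenerate saddles, methods with higher derivatives have been proposed [9]. Even for real products of three or more matrices, the analysis of gradient descent in [10] leaves the rank of the limit undetermined.

Some benefits of complex variables and generic data are known. Hirsch and Smale [11] designed Newton-type algorithms that solve suitable square systems from almost every start. Qi, Michałek and Lim [12] proved that the point of a complex variety nearest to generic data is nonsingular, which concerns global minimizers and not iterations. Hu and Ye [13] obtained generic linear convergence under a stratification hypothesis that keeps critical points off the singular set. In our setting, singular stationary points are present and the iteration has to miss them.

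Our contribution is Theorem 3. For almost all data and starting points, sufficiently damped LM iterates that remain in a compact subset of the domain converge linearly to a local minimizer. The same holds for gradient descent. The error bound and the constant rank, which are hypotheses in [4], become conclusions. The proof has two parts.

- We introduce *balanced* saddles and show that they are avoided, for any real analytic objective (Theorem 1).
- We show that, for almost all data, every stationary point of diminishing rank is a strict or a balanced saddle (Theorem 2).

Three ideas are borrowed. The sign symmetry of holomorphic second derivatives was exploited by Andreotti and Frankel [14]. Lemma 4 is a form of Teissier's idealistic Bertini theorem [15]. Comparing two orbits to show that few points linger near a strict saddle is an idea of Jin et al. [16]. They inject noise in order to use it. Our iteration is deterministic, so we must also show that it does not concentrate volume on the lingering points.

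Section 2 states the assumptions and Section 3 contains auxiliary results. Convergence is proved in Section 4. Examples follow in Section 5, and conclusions in Section 6.

## 2 Assumptions

Given a model $\varphi:\Omega\subset\mathbb C^n\to\mathbb C^m$ and data $y\in\mathbb C^m$, consider

$$\min_x\ f(x):=\tfrac12\|F(x)\|^2,\qquad F(x):=\varphi(x)-y.$$

No relation between $m$ and $n$ is required. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with $\langle u,w\rangle=\operatorname{Re}u^*w$. "Null" and "almost every" refer to Lebesgue measure. Let $J$ be the complex Jacobian of $\varphi$ and $H$ the real Hessian of $f$. Then

$$\nabla f=J^*F,\qquad \langle w,Hw\rangle=\|Jw\|^2+\operatorname{Re}F^*\varphi''[w,w].\tag{1}$$

We write $X^*$ for the set of stationary points and $p:=\max_x\operatorname{rank}J(x)$.

**Assumption 1 (A1).** The set $\Omega$ is open and convex, $\varphi$ is holomorphic and nonconstant, and $J$ is Lipschitz on $\Omega$ with constant $L$.

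Every nonconstant entire map satisfies A1 on every ball. The set $D:=\{x\in\Omega\mid F(x)\ne0\}$ is connected, being the complement of a proper complex analytic subset. We study the iteration

$$x_{k+1}=T(x_k),\qquad T(x):=x-B(x)\nabla f(x)\quad(x\in D),\tag{2}$$

with $T(x):=x$ when $F(x)=0$.

**Assumption 2 (A2).** One of the following holds.

- **(LM)** $B=(J^*J+\mu I)^{-1}$, where $\mu$ is continuous on $\Omega$, and is real analytic with $\mu>L\|F\|$ on $D$.
- **(GD)** $B=\tau I$, where $\tau>0$ and $\tau\|H\|<1$ on $\Omega$.

Case (LM) includes the familiar rule $\mu_k=c\|F(x_k)\|$ with $c>L$. The next lemma for LM is essentially the majorization property of [17].

**Lemma 1.** *Under A1 and A2, for $x\in D$,*

$$H(x)\prec B(x)^{-1},\qquad f(T(x))\le f(x)-\tfrac12\langle\nabla f(x),B(x)\nabla f(x)\rangle,\tag{3}$$

*the second inequality holding whenever $T(x)\in\Omega$.*

**Proof** Case (GD) is standard. In case (LM), the first inequality follows from (1). Put $d=T(x)-x$ and $\alpha=\|F+Jd\|$. Then

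$$\alpha^2+\mu\|d\|^2=\|F\|^2-\langle\nabla f,B\nabla f\rangle\le\|F\|^2.$$

Hence $L\|d\|^2/4\le(\|F\|^2-\alpha^2)/(4\|F\|)\le\|F\|-\alpha$, and

$$\|F(x+d)\|^2\le\left(\alpha+\tfrac L2\|d\|^2\right)^2\le\alpha^2+L\|F\|\|d\|^2\le\alpha^2+\mu\|d\|^2.\qquad\square$$

The following definition applies to any smooth $f$ and any continuous symmetric positive definite $B$. Note that $BH$ has real eigenvalues.

**Definition 1.** Let $x_*$ be a stationary point that is not a local minimizer, with $H(x_*)\succeq0$ and $N:=\dim_{\mathbb R}\ker H(x_*)$. Let $\lambda_1(x),\dots,\lambda_N(x)$ be the $N$ smallest eigenvalues of $B(x)H(x)$. We call $x_*$ a *balanced saddle* if, for some $C$ and all $x$ near $x_*$,

$$\sum_{i=1}^N\lambda_i(x)\le C\Big(\|\nabla f(x)\|+\sum_{i=1}^N\lambda_i(x)^2\Big).\tag{4}$$

Thus, among the small eigenvalues, positive curvature is offset by negative curvature, up to the terms on the right.

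## 3 Auxiliary results

We first recall two known facts.

**Lemma 2.** *Let $f$ be real analytic and let $\{x_k\}$ lie in a compact subset of its domain. Suppose that, for some $c,C>0$,*

$$f(x_{k+1})\le f(x_k)-c\|\nabla f(x_k)\|^2,\qquad\|x_{k+1}-x_k\|\le C\|\nabla f(x_k)\|.$$

*Then $\{x_k\}$ converges to a stationary point $x_*$, and $\sum_k\|x_{k+1}-x_k\|\log(k+e)<\infty$.*

**Proof** Convergence is proved in [7]. Put $\Delta_k=f(x_k)-f(x_*)$. For large $k$, the Łojasiewicz inequality gives $\|\nabla f(x_k)\|\ge c'\Delta_k^{1-\eta}$ with $0<\eta\le1/2$. Hence

$$\Delta_{k+1}\le\Delta_k-c''\Delta_k^2,\qquad \|x_{k+1}-x_k\|\le C'(\Delta_k^\eta-\Delta_{k+1}^\eta).$$

So $\Delta_k=O(1/k)$, and the steps after the $k$th have total length $O(k^{-\eta})$. Summation by parts concludes. □

**Lemma 3** ([18, Sect. 5.1]). *Let $T$ be a $C^\infty$ local diffeomorphism fixing $x_*$. Suppose that $DT(x_*)$ is diagonalizable with spectrum in $(0,1]$, and that its eigenspace $K$ for the eigenvalue $1$ has dimension $N\ge1$. Then there are a $C^3$ embedding $\iota$ of a neighborhood of $0\in\mathbb R^N$, with $\iota(0)=x_*$ and tangent space $K$ there, a $C^3$ map $\Phi$, and a $C^1$ submersion $\pi$ defined near $x_*$, such that locally*

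$$\pi\circ\iota=\mathrm{id},\qquad T\circ\iota=\iota\circ\Phi,\qquad\pi\circ T=\Phi\circ\pi.$$

Here $\iota$ parametrizes a center manifold, and $\pi$ is the projection along the strong stable foliation. The next lemma is the main source of genericity.

**Lemma 4.** *Let $g(\theta,b)$ be holomorphic on a connected open set $O\subset\mathbb C^m\times\mathbb C^q$. There is a null set $\Theta_0\subset\mathbb C^m$ such that every $(\theta_0,b_0)\in O$ with $\theta_0\notin\Theta_0$ has a neighborhood on which, for some $C$,*

$$\|\partial_\theta g\|\le C\big(|g|+\|\partial_bg\|\big).$$

**Proof** Assume $g\not\equiv0$. By [19, Thm. 4.4], there are countably many holomorphic maps $\rho_j:W_j\to O$ from complex manifolds with two properties. Every compact subset of $O$ is covered by the images of finitely many compact sets. Each $g\circ\rho_j$ is locally, in suitable coordinates $w$, a monomial times a nonvanishing function.

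Take countably many such charts covering the $W_j$. Let $\Theta_0$ collect the critical values of the restrictions of $\theta\circ\rho_j$ to all coordinate subspaces $\{w_i=0,\ i\in I\}$, including $I=\emptyset$. It is null by Sard's theorem.

Suppose that no constant works near $(\theta_0,b_0)$, where $\theta_0\notin\Theta_0$. A sequence witnessing this has a subsequence that lifts to a sequence converging to some $w^0\in W_j$. Put $I=\{i\mid w_i^0=0\}$. Since $\theta_0$ is a regular value, for each $l$ there is a holomorphic vector field $X$ near $w^0$, spanned by the $\partial/\partial w_i$ with $i\notin I$, such that $X(\theta\circ\rho_j)$ is the $l$th unit vector. The monomial form gives $X(g\circ\rho_j)=O(|g\circ\rho_j|)$. By the chain rule,

$$X(g\circ\rho_j)=\partial_{\theta_l}g+\partial_bg\cdot X(b\circ\rho_j).$$

So the inequality holds along the lifted sequence, a contradiction. □

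The last two lemmas contain the dynamical argument. Let $v$ be a $C^2$ vector field near $0\in\mathbb R^N$, and put

$$\Phi=\mathrm{id}+v,\qquad A=Dv,\qquad s(\xi)=\|A(\xi)\|.$$

We suppose that $v(0)=0$ and $A(0)=0$, and that near $0$ the map $A$ is $C_0$-Lipschitz and satisfies

$$\|A-A^T\|\le C_0\big(\|v\|+\|\xi\|s\big),\qquad \operatorname{tr}A\ge-C_0\big(\|v\|+s^2\big).\tag{5}$$

Set $\Lambda=16N^2(N+3)$. Given $\varepsilon>0$ and $t\ge3$, call $\xi$ *$t$-trapped* if $\|\xi\|\le\varepsilon$, $s(\xi)\ge1/t$, and the first $\lceil\Lambda\log t/s(\xi)\rceil$ steps of its $\Phi$-orbit have total length at most $\varepsilon s(\xi)$.

**Lemma 5.** *For sufficiently small fixed $\varepsilon$, the set of $t$-trapped points has measure $O(t^{-3})$.*

**Proof** Implied constants depend only on $N$ and $C_0$. Cover the ball $\|\xi\|\le\varepsilon$ by $O(t^N)$ cubes of diameter $\varepsilon/t$. Fix a cube containing a trapped point $\zeta$. Put $s=s(\zeta)$, so $1/t\le s\le C_0\varepsilon$, and let $\mathcal B$ be the ball with center $\zeta$ and radius $3\varepsilon s$.

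On $\mathcal B$ we have $\|A-A(\zeta)\|\le3C_0\varepsilon s$, and so $\|A\|\le2s$. Therefore every trapped point of the cube stays in $\mathcal B$ for $k:=\lceil\Lambda\log t/(2s)\rceil$ steps.

Let $S$ be the symmetric part of $A(\zeta)$. Since $\|v(\zeta)\|\le\varepsilon s$, (5) gives

$$\|A-S\|=O(\varepsilon s)\ \text{ on }\mathcal B,\qquad\operatorname{tr}S\ge-O(\varepsilon s).$$

For small $\varepsilon$, it follows that $\lambda_{\max}(S)\ge s/(2N)$. Otherwise $\lambda_{\min}(S)\le-3s/4$, and the trace would be at most $-s/4$.

Divide $(0,s/(2N))$ into $N$ equal open intervals. One of them contains no eigenvalue of $S$. Its midpoint $\gamma$ is at distance at least $\kappa:=s/(4N^2)$ from the spectrum, and $\kappa\le\gamma<\lambda_{\max}(S)$. Define

$$Q=\operatorname{sign}(S-\gamma I),\qquad q(h)=h^TQh,$$

so that $Q(S-\gamma I)\succeq\kappa I$.

If two points of $\mathcal B$ differ by $h$, their images differ by $h_+=h+\bar Ah$, where $\bar A$ is an average of $A$ over a segment in $\mathcal B$. As $s^2=O(\varepsilon s)$, for small $\varepsilon$ we get

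$$q(h_+)\ge(1+2\gamma)q(h)+\big(2\kappa-O(\varepsilon s)\big)\|h\|^2\ge(1+2\gamma)q(h).$$

Now take two trapped points of the cube whose difference $h$ is parallel to a fixed top eigenvector of $S$. Then $q(h)=\|h\|^2$. After $k$ steps both points are still in $\mathcal B$, so $(1+2\kappa)^k\|h\|^2\le1$. Since $(1+2\kappa)^k\ge e^{\kappa k}\ge t^{2(N+3)}$, we obtain $\|h\|\le t^{-N-3}$. By Fubini's theorem, each cube contributes measure $O(t^{-N-3})$. □

**Lemma 6.** *There is $\delta>0$ such that the following set is null, where $\xi_k=\Phi^k(\xi_0)$:*

$$E=\Big\{\xi_0\ \Big|\ \|\xi_0\|\le\delta,\ \ v(\xi_0)\ne0,\ \ \sum_{k\ge0}\|v(\xi_k)\|\log(k+e)\le\delta\Big\}.$$

**Proof** Fix $\varepsilon$ as in Lemma 5, with $C_0\varepsilon\le1/2$. On the ball $\|\xi\|\le\varepsilon$ the map $\Phi$ is injective, and (5) gives

$$\log\det D\Phi\ge\operatorname{tr}A-Ns^2\ge-C_1\big(\|v\|+s^2\big),\qquad C_1:=C_0+N.\tag{6}$$

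Take $\delta=\varepsilon/(16\Lambda C_1)$. Orbits starting in $E$ then stay in that ball. Write $\ell_j=\|v(\xi_j)\|$ and $s_j=s(\xi_j)$.

Fix a large integer $R$. We cut each orbit into consecutive blocks of indices. When a block is due to start at $k$, put $t=k+R$ and proceed as follows.

1. If $s_k<1/t$, the block is $\{k\}$.
2. If $\xi_k$ is $t$-trapped, the construction *stops at $k$*.
3. Otherwise, the block is $\{k,\dots,k'\}$, where $k'$ is the first index with $\ell_k+\dots+\ell_{k'}>\varepsilon s_k$.

Blocks of the first kind contribute at most $\sum_k(k+R)^{-2}\le1$ to $\sum s_j^2$. A block of the third kind has at most $2\Lambda\log t/s_k$ indices. For each of them $\|\xi_j-\xi_k\|\le\varepsilon s_k$, so $s_j\le2s_k$. Thus

$$\sum_{j=k}^{k'}s_j^2\le8\Lambda s_k\log t\le\frac{8\Lambda}{\varepsilon}\sum_{j=k}^{k'}\ell_j\log(j+R).$$

Now $\log(j+R)\le\log R\,\log(j+e)$. Hence, for every $k$ up to and including the stopping index, or for every $k$ if there is none,

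$$\sum_{j<k}(\ell_j+s_j^2)\le\delta+1+\frac{\log R}{2C_1}.$$

By (6), once $R\ge e^{2C_1(\delta+1)}$, these indices satisfy

$$\det D\Phi^k(\xi_0)\ge1/R.\tag{7}$$

The points of $E$ that stop at $k$ are mapped injectively by $\Phi^k$ into the $(k+R)$-trapped set. By (7) and Lemma 5, their measure is $O(R(k+R)^{-3})$. Summing over $k$ gives $O(1/R)$.

The points that never stop satisfy (7) for all $k$. By injectivity, their orbits contain no fixed point. So $\Phi^k$ maps them into

$$\{\xi\mid\|\xi\|\le\varepsilon,\ 0<\|v(\xi)\|\le\delta/\log(k+e)\}.$$

These sets decrease to the empty set, so the points that never stop form a null set. Therefore $E$ has measure $O(1/R)$, and $R$ is arbitrary. □

## 4 Global convergence

We first prove that balanced saddles are avoided. We then classify the stationary points according to the rank of the Jacobian, and combine the two results.

### 4.1 Balanced saddles

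This subsection uses neither complex variables nor the least-squares structure.

**Theorem 1.** *Let $f$ and the symmetric positive definite matrix function $B$ be real analytic on a connected open set $D\subset\mathbb R^q$. Let $T=\mathrm{id}-B\nabla f$ satisfy (3), the second inequality holding whenever $T(x)\in D$. Then the starting points whose iterates stay in $D$ and converge to a strict or balanced saddle in $D$ form a null set.*

**Proof** We show that each such saddle $x_*$ has an open neighborhood $O$ and a null set $Z$ such that every orbit converging to a point of $O$ enters $Z$. This suffices. Countably many of the sets $O$ cover these saddles. Moreover, $DT(x_*)=I-B(x_*)H(x_*)$ has positive eigenvalues by (3). So the analytic function $\det DT$ vanishes only on a null set, and preimages of null sets under $T$ are null.

At a strict saddle, $DT(x_*)$ has an eigenvalue greater than one. As in [8], we take for $Z$ a local center-stable manifold.

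Let $x_*$ be balanced. Apply Lemma 3 with $K=\ker H(x_*)$, and put $v=\Phi-\mathrm{id}$, $A=Dv$ and $X=D\iota$. After a linear change of variables, $X(0)^TB(x_*)^{-1}X(0)=I$. Below, $B$, $H$ and $\nabla f$ are evaluated at $\iota(\xi)$.

The identity $\iota(\xi+v)-\iota(\xi)=-B\nabla f$ shows that $\|v\|$ and $\|\nabla f\|$ are comparable. Differentiating $T\circ\iota=\iota\circ\Phi$, and using $DT=I-BH+O(\|\nabla f\|)$, we obtain

$$XA=-BHX+O(\|v\|).\tag{8}$$

In particular, $A(0)=0$. Multiplication by $X^TB^{-1}$ gives

$$A=-X^THX+O(\|v\|+\|\xi\|\|A\|),$$

which proves the first inequality in (5).

Let $\Pi$ be the spectral projection of $BH$ associated with $\lambda_1,\dots,\lambda_N$. Near $0$, the map $\Pi X$ is an isomorphism onto the range of $\Pi$, with bounded inverse. Applying $\Pi$ to (8) yields

$$A=-(\Pi X)^{-1}BH(\Pi X)+O(\|v\|).$$

Hence $\operatorname{tr}A=-\sum_i\lambda_i+O(\|v\|)$ and $\max_i|\lambda_i|\le\|A\|+O(\|v\|)$. With (4), this proves the second inequality in (5).

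Next, $\{v=0\}$ is null near $0$. Indeed, near $x_*$ the set $M=\{x\mid\nabla f(x)\in K\}$ is a connected analytic manifold of dimension $N$. It consists of the minimizers of $f$ on the local slices parallel to $K^\perp$, and it contains all nearby stationary points. If $\{v=0\}$ had positive measure, these stationary points would have positive measure in $M$. By analyticity $\nabla f$ would vanish on $M$. Then $f$ would be constant on $M$ and $x_*$ would be a local minimizer, which is excluded.

With $\delta$ and $E$ from Lemma 6, the set $Z=\pi^{-1}(E\cup\{v=0\})$ is therefore null. Choose $O$ so small that $\|\pi\|<\delta$ on $O$. If $\{x_k\}$ converges to a point of $O$, then $\xi_k=\pi(x_k)$ is eventually a $\Phi$-orbit, with $\|v(\xi_k)\|=O(\|x_{k+1}-x_k\|)$. By Lemma 2,

$$\sum_{j\ge0}\|v(\xi_{k+j})\|\log(j+e)\longrightarrow0\qquad(k\to\infty).$$

So $x_k\in Z$ for large $k$. □

### 4.2 Constant and diminishing rank

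We return to holomorphic models. Near a point where $J$ has rank $r$, there are holomorphic coordinates $(a,b)$, ranging over a product of balls in $\mathbb C^r\times\mathbb C^{n-r}$, in which

$$\varphi=(a,\psi(a,b))$$

after reordering the components. We call this an *$r$-chart*. Fix countably many charts such that, for each $r$, every point of rank $r$ lies in an $r$-chart.

In an $r$-chart, $\operatorname{rank}J=r+\operatorname{rank}\partial_b\psi$. Since points of rank $p$ are dense, $\partial_b\psi\equiv0$ if and only if $r=p$. Split $y=(y',y'')$ like $\varphi$, and define

$$U(\theta,b)=\nu^T\psi(a,b),\qquad\theta=(a,\nu)\in\mathbb C^r\times\mathbb C^{m-r}.$$

To a point $x=(a,b)$ we attach $\theta(x)=\big(a,\overline{\psi(a,b)-y''}\big)$. With the derivatives of $U$ evaluated at $(\theta(x),b)$, the derivatives of $f$ in the chart satisfy

$$Df[(\alpha,\beta)]=\operatorname{Re}\big((a-y')^*\alpha+\partial_aU\,\alpha+\partial_bU\,\beta\big),\tag{9}$$

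$$D^2f[(\alpha,\beta'),(0,\beta)]=\operatorname{Re}\Big((\partial_a\psi\,\alpha+\partial_b\psi\,\beta')^*\partial_b\psi\,\beta+\partial_a\partial_bU[\alpha,\beta]+\partial_b^2U[\beta',\beta]\Big).\tag{10}$$

**Lemma 7.** *Under A1, the following holds for almost every $y$. Let $x_*=(a_*,b_*)$ be a stationary point of rank $r$ in one of the fixed $r$-charts, with $H(x_*)\succeq0$, and put $\theta_*=\theta(x_*)$. Then:*

*a) $\partial_b^2U(\theta_*,b_*)=0$ and $\ker H(x_*)=\ker J(x_*)$;*

*b) if $r<p$, then $U(\theta_*,\cdot)$ is nonconstant and, for all $(\theta,b)$ near $(\theta_*,b_*)$,*

$$\|\partial_b\psi\|+\|\partial_a\partial_bU\|\le C\big(\|\partial_bU\|+\|\partial_b^2U\|\big).\tag{11}$$

**Proof** It suffices to treat one chart. If $r=p$, put $\Theta_0=\emptyset$. If $r<p$, let $\Theta_0$ be the union of the null sets that Lemma 4 gives for the components of $\partial_bU$, together with $\{\theta\mid\partial_bU(\theta,\cdot)\equiv0\}$. The last set is null because $\partial_bU\not\equiv0$. As $\partial_\nu\partial_bU=\partial_b\psi$, part b) holds whenever $\theta_*\notin\Theta_0$.

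Define, independently of $y$,

$$\Gamma=\{(\theta,b)\mid\partial_bU=0\},\qquad Y(\theta,b)=\big(a+\overline{\partial_aU},\ \partial_\nu U-\bar\nu\big).$$

By (9), every $x=(a,b)$ satisfies

$$Y(\theta(x),b)-y=(\nabla_af(x),0).\tag{12}$$

So $x$ is stationary exactly when $(\theta(x),b)\in\Gamma$ and $Y(\theta(x),b)=y$.

The analytic set $\Gamma$ is a countable union of complex manifolds $\Gamma_j$. Let $\Gamma_j'$ be the open subset of $\Gamma_j$ on which the projection to $\theta$ is a submersion. On $\Gamma_j'$ we have $dU=\partial_\theta U\,d\theta$. So there $U$ is locally a function $V(\theta)$, with $\partial_\theta U=DV(\theta)$, and $Y$ is locally a smooth function of $\theta$ alone. Since $\theta$ and $y$ have the same dimension, $Y(\Gamma_j'\cap\{\theta\in\Theta_0\})$ is null. We exclude these sets of data. We also exclude the critical values of the real smooth maps $Y|_{\Gamma_j}$, which are null by Sard's theorem.

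Now consider $x_*$. There $\partial_b\psi=0$, so (10) gives $\operatorname{Re}\partial_b^2U[\beta,\beta]\ge0$ for all $\beta$. Rotating the phase of $\beta$ shows that $\partial_b^2U=0$. Since the Hessian is semidefinite, every $(0,\beta)$ lies in its kernel. Then (10) gives $\partial_a\partial_bU=0$. Consequently $D_bY(\theta_*,b_*)=0$.

The point $(\theta_*,b_*)$ lies in some $\Gamma_j$. On its tangent space the differential $DY=D_\theta Y\circ d\theta$ is onto. Hence $D_\theta Y$ is invertible and the point belongs to $\Gamma_j'$. It follows that $\theta_*\notin\Theta_0$.

Finally, let $(\alpha,0)$ lie in the kernel of the Hessian. Differentiating (12) in this direction gives $D_\theta Y\big(\alpha,\overline{\partial_a\psi\,\alpha}\big)=0$, so $\alpha=0$. This proves a). □

**Theorem 2.** *Under A1, for almost every $y$, each stationary point $x_*$ that is not a strict saddle satisfies one of the following.*

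*a) (Constant rank.) The rank of $J$ equals $p$ near $x_*$, the point $x_*$ is a local minimizer, and for some $\omega>0$ and all $x$ near $x_*$,*

$$\|\nabla f(x)\|\ge\omega\operatorname{dist}(x,X^*),\qquad\|\nabla f(x)\|^2\ge\omega\big(f(x)-f(x_*)\big).\tag{13}$$

*b) (Diminishing rank.) The rank of $J(x_*)$ is less than $p$, and $x_*$ is a balanced saddle for every continuous Hermitian positive definite $B$.*

**Proof** Take $y$ as in Lemma 7, and let $r=\operatorname{rank}J(x_*)$. If $r=p$, then $f$ depends only on $a$, and its Hessian in $a$ is positive definite at $a_*$. This gives a). Assume from now on that $r<p$.

*The point $x_*$ is not a local minimizer.* The function $u(b)=U(\theta_*,b)-U(\theta_*,b_*)$ vanishes at $b_*$ to a finite order $k\ge3$. By (11) with $\theta=\theta_*$, we have $\partial_b\psi(a_*,b)=O(\|b-b_*\|^{k-2})$. Therefore

$$f(a_*,b)-f(x_*)=\operatorname{Re}u(b)+\tfrac12\|\psi(a_*,b)-\psi(a_*,b_*)\|^2=\operatorname{Re}u(b)+O(\|b-b_*\|^{2k-2}).$$

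The real part of the leading homogeneous term of $u$ takes negative values, and $2k-2>k$. This proves the claim.

*Inequality (4) holds.* For $x$ near $x_*$, put

$$\sigma=\|\partial_b^2U(\theta(x),b)\|,\qquad g=\|\nabla f(x)\|.$$

Both tend to zero as $x\to x_*$. By (9), $\|\partial_bU\|=O(g)$, so (11) gives

$$\|\partial_b\psi\|+\|\partial_a\partial_bU\|=O(\sigma+g).$$

Let $K(x)$ be the complex subspace of vectors $w$ whose chart coordinates have the form $(0,\beta)$. Passing between the chart and the original variables changes the Hessian form by $O(g)$. Thus (10) gives, for unit $w\in K(x)$,

$$\|Hw\|=O(\sigma+g),\qquad\langle w,Hw\rangle=\operatorname{Re}\partial_b^2U[\beta,\beta]+O(\sigma^2+g).\tag{14}$$

The operator $BH$ is self-adjoint for the inner product $\operatorname{Re}(w^*B^{-1}w')$. Write it in blocks $H_{11},H_{12},H_{21},H_{22}$ relative to $K(x)$ and its orthogonal complement for this product. By Lemma 7 a), $H_{22}$ is uniformly positive definite near $x_*$. By (14), $H_{11}$ and $H_{12}$ are $O(\sigma+g)$.

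Deleting the off-diagonal blocks of a symmetric matrix changes each ordered eigenvalue by at most $\|H_{12}\|^2$ divided by the gap between the spectra of the diagonal blocks [20]. So $\lambda_1,\dots,\lambda_N$ differ from the eigenvalues of $H_{11}$ by $O(\sigma^2+g)$.

Because $B$ is Hermitian, $K(x)$ has a real orthonormal basis made of pairs $w_j,\,iw_j$. In the trace of $H_{11}$, the terms $\operatorname{Re}\partial_b^2U[\beta,\beta]$ of each pair cancel. Hence

$$\sum_i\lambda_i=O(\sigma^2+g).$$

On the other hand, (14) gives $\|H_{11}\|\ge c\sigma-O(\sigma^2+g)$ for some $c>0$. Since $\sigma$ is small, $\sigma=O(\max_i|\lambda_i|+g)$. The last two estimates imply (4). □

### 4.3 Convergence to minimizers

**Theorem 3.** *Let A1 hold. There is a null set of data, depending only on $\varphi$, outside which the following holds for every iteration (2) satisfying A2. For almost every $x_0\in\Omega$, if $\{x_k\}$ remains in a compact subset of $\Omega$, then it converges R-linearly to a local minimizer $x_*$. Near $x_*$, the Jacobian has constant rank $p$ and the error bound (13) holds.*

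**Proof** Take $y$ as in Theorem 2 and, by Sard's theorem, such that $J$ has rank $m$ at every zero of $F$.

Fix a compact subset of $\Omega$. On it $B^{-1}$ is bounded, so (3) gives the descent condition of Lemma 2. The bound $\|T(x)-x\|\le C\|\nabla f(x)\|$ is clear in case (GD), and also in case (LM) away from the zeros of $F$. Near those zeros it holds because $\nabla f$ lies in the range of $J^*$ and the $m$th singular value of $J$ is bounded below. By Lemma 2, every sequence that remains in a compact set converges to a stationary point $x_*$.

If $x_*$ is a strict or balanced saddle, then $F(x_*)\ne0$, and all the iterates lie in $D$. By Theorem 1, this happens only for a null set of starting points. For all other starting points, Theorem 2 a) applies. Then (3) and (13) show that $f(x_k)-f(x_*)$ eventually decreases by a fixed factor. Since $\|x_{k+1}-x_k\|^2=O(f(x_k)-f(x_{k+1}))$, the steps decay geometrically. □

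When the Jacobian has full row rank at even one point, the limit is a solution.

**Corollary 1.** *If $p=m$, the limit in Theorem 3 satisfies $\varphi(x_*)=y$. For LM with $\mu=c\|F\|$ and $c>L$, the residue then converges to zero quadratically.*

**Proof** We have $J(x_*)^*F(x_*)=0$ with $J(x_*)$ onto, so $F(x_*)=0$. Near $x_*$,

$$F(T(x))=\mu(JJ^*+\mu I)^{-1}F+O(\|F\|^2)=O(\|F\|^2).\qquad\square$$

For proper models, the compactness condition is automatic.

**Corollary 2.** *Let $\varphi$ be entire, with $\|\varphi(x)\|\to\infty$ as $\|x\|\to\infty$. For almost every $y$ and every $R>0$, there is $c_0$ with the following property. For each $c>c_0$ and almost every $x_0$ with $\|x_0\|\le R$, LM with $\mu=c\|F\|$ converges R-linearly to a local minimizer.*

**Proof** The level set $\{x\mid f(x)\le\max_{\|z\|\le R}f(z)\}$ is compact. Let $\Omega$ be a ball of integer radius about the origin that contains its closed $1$-neighborhood. The LM step has length at most $\|F\|/(2\sqrt\mu)=\frac12\sqrt{\|F\|/c}$. For large $c$ we have $c>L$, and this length is less than one on the level set. By Lemma 1 the iterates stay in the level set, so Theorem 3 applies. Only countably many balls $\Omega$ are involved. □

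## 5 Illustrative examples

The first two examples show that complex parameters and the exclusion of exceptional data are both needed. The third applies Theorem 3 to a model that is not proper.

### Example 1: real parameters

Let $\varphi(x)=x^3$ on the real line, with $y<0$ and $\mu=c|F|$. Near the origin,

$$T(x)=x-\frac3c\,x^2+O(x^3).$$

For every $y<0$, all small positive starting points converge to $0$, which is not a local minimizer. Over $\mathbb C$, Corollaries 1 and 2 apply to the same model.

### Example 2: exceptional complex data

Let $\varphi(x)=(x,\ x^3-x^2/2)$ and $y=(0,-1)$. For $x=\alpha+i\beta$,

$$f=\tfrac12+\beta^2+\alpha^3-3\alpha\beta^2+O(|x|^4),$$

and $f$ is even in $\beta$. On a disc about the origin, take $\mu=c\|F\|$ with $c>L\ge1$. The iteration reads

$$\alpha_+=\alpha-\frac{3(\alpha^2-\beta^2)}{1+c}+O(|x|^3),\qquad\beta_+=\Big(\frac{c-1}{c+1}+o(1)\Big)\beta.$$

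For small $\varepsilon$, the open sector $0<\alpha<\varepsilon$, $|\beta|<\alpha/2$ is invariant, and all its points converge to the saddle at the origin.

### Example 3: products of complex matrices

Let $\varphi(W)=W_d\cdots W_1$, for complex matrices of arbitrary compatible sizes, with the Frobenius norm. Every point with three zero factors is stationary and has zero Hessian, whatever the data. Nevertheless:

*For almost every $y$, every $R>0$ and every sufficiently small $\tau$, gradient descent converges R-linearly to a global minimizer from almost every $W$ with $\|W\|\le R$.*

Boundedness follows by an argument like that of [10]. Put $\Delta_i=W_iW_i^*-W_{i+1}^*W_{i+1}$, and let $C$ bound $f$ and all $\|\Delta_i\|$ on the initial ball. The set

$$\mathcal K=\{W\mid f\le C,\ \|\Delta_i\|\le C+1\text{ for all }i\}$$

is compact. Otherwise a normalized limit $W\ne0$ would satisfy $\Delta_i=0$ and $\varphi(W)=0$. Then $(W_dW_d^*)^d=\varphi\varphi^*=0$, which forces $W=0$.

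Choose a ball $\Omega$ containing the closed $1$-neighborhood of $\mathcal K$. Take $\tau$ such that A2 holds, $\tau\|\nabla f\|\le1$ on $\mathcal K$, and $2\tau C\le1$. In one step, the terms of order $\tau$ in $\Delta_i$ cancel. So $\Delta_i$ changes by at most $\tau^2\|\nabla f\|^2$, which by (3) is at most $2\tau$ times the decrease of $f$. By induction, the iterates stay in $\mathcal K$.

By Theorem 3, the limit is a local minimizer at which $J$ has rank $p$. Near it, $\varphi$ is a submersion onto a manifold $M$ of full dimension in the variety of matrices of rank at most $\rho$, where $\rho$ is the smallest matrix dimension. Countably many such $M$ suffice. The matrices of lower rank are null in $M$, so the affine normal spaces to $M$ at those points fill a null set of data.

For the remaining $y$, the limiting product has rank $\rho$ and locally minimizes the distance to $y$ among matrices of that rank. It therefore equals $Py$, where $P$ locally maximizes $\operatorname{tr}(Pyy^*)$ among orthogonal projections of rank $\rho$. Such local maximizers are global, and the claim follows from the Eckart–Young theorem.

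## 6 Conclusions and future perspectives

For holomorphic models and almost all data, the two rank regimes distinguished in [4] have different roles. Every local minimizer has constant rank and satisfies the error bound. Every stationary point of diminishing rank is a saddle. Under A1 and A2, these saddles together attract only a null set of starting points, however degenerate they are.

Three questions are not settled here.

- **Boundedness.** The compactness condition cannot be dropped for all entire models. A Fatou–Bieberbach map has invertible Jacobian everywhere and omits an open set of data, for which there is no stationary point at all. We do not know whether the condition can be dropped for polynomial models with suitably growing damping.
- **Other parameter rules.** Assumption A2 excludes the vanishing parameter $\mu_k=\|\nabla f(x_k)\|$ of [4], as well as gain-ratio updates.
- **Complexity.** The linear rate is asymptotic, and we have no bound on the time spent near a degenerate saddle.
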